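# MINIMAX PRICE OF A MISALIGNED SYMMETRY IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax rate of approximately equivariant linear regression is known when the learner has the exact group representation. In practice, the group can be known while its alignment with the measured coordinates is not. We determine the resulting cost for each individual group, up to universal constants, under isotropic Gaussian design with $n\ge 2p+2$ samples. Suppose first that a permutation group acts in the same way on $p$ inputs and $p$ outputs, and that at most $k$ coordinates are mislabelled. For every such group and every $k\ge2$, the minimax rate gains an explicit term that depends only on $k$ and the sizes of the classes of interchangeable coordinates. The lower bound shows that a union bound over the distinct relabelled models is always of optimal order. Suppose next that the input and output frames of any compact symmetry are separately rotated. We again obtain matching bounds. When the equivariant component is unrestricted, an arbitrarily small uncertainty in the frames reduces the benefit of symmetry to that of a rank constraint.

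## 1 INTRODUCTION

A learner who wants to use a symmetry needs to know both the group and how it acts on the recorded coordinates. The first often follows from physical reasoning, while the second depends on calibration. Sensors on a ring have a cyclic symmetry, but some of their cables may be exchanged. A vector field may be equivariant under rotations, but the instrument may be slightly tilted. How much of the statistical benefit survives such errors?

Existing theory describes the calibrated case. Projection onto the equivariant maps reduces variance (Elesedy & Zaidi, 2021), and Anonymous (2027) determines the minimax rate when the coefficient lies within distance $\rho$ of these maps. That work assumes a known representation and leaves its removal open. It also points out an obstacle: the equivariant component is unbounded, so a projector that is slightly wrong on this component has unbounded bias. This observation concerns one family of estimators. It does not tell us what the best estimator must lose.

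In this paper, we determine that loss. The main difficulty is to prove a lower bound for the particular group that the learner holds. Counting the possible alignments gives an upper bound, but many alignments could produce nearly identical predictors. For permutation groups acting identically on inputs and outputs, we show that this redundancy never improves the rate.

Our contributions, all for isotropic Gaussian design with $n\ge2p+2$, are the following.

(1) For every such permutation group and every bound $k\ge2$ on the number of mislabelled coordinates, we determine the minimax rate up to constants independent of the group (Theorem 2). One estimator attains it without knowing $k$ or $\rho$.

(2) For orthogonal representations of any compact group, we determine the rate under separate rotations of the input and output frames, as a function of the rotation size and the signal strength (Theorem 3).

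(3) We give a group for which one unknown swap forces every estimator linear in the responses to have risk of order at least $\sigma^2p^2/n$, while the minimax risk has order $\sigma^2\log p/n$ (Proposition 4).

## 2 PRELIMINARIES

We use the regression experiment of Anonymous (2027). The learner observes $n$ independent pairs
$$x_i\sim N(0,I_p),\qquad y_i=\Theta x_i+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_q),$$
with noise independent of the covariates and known $\sigma>0$. Prediction risk equals squared Frobenius error. For a class $\mathcal C\subset\mathbb R^{q\times p}$, put
$$\mathfrak M_n(\mathcal C)=\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal C}\mathbb E\|\widehat\Theta-\Theta\|_F^2,$$
where randomized estimators are allowed. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only universal constants, and logarithms are natural.

A compact group $G$ acts through orthogonal representations $\phi$ on inputs and $\psi$ on outputs. Its intertwiner space and the surrounding cylinder are
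$$\mathcal E=\{A:\psi(g)A=A\phi(g)\ \text{for all }g\in G\},\qquad \mathcal T(\rho)=\{A+V:A\in\mathcal E,\ \|V\|_F\le\rho\}.$$
Write $r=\dim\mathcal E$. For $n\ge2p+2$, Theorem 2 of Anonymous (2027) gives
$$\mathfrak M_n(\mathcal T(\rho))\asymp\frac{\sigma^2r}{n}+\min\Big\{\rho^2,\frac{\sigma^2pq}{n}\Big\}.\tag{1}$$
That theorem has $pq-r$ inside the minimum, which changes the right side by at most a factor of two.

Let $X$ and $Y$ have the samples as columns. We write $\widetilde\Theta=YX^\top(XX^\top)^{-1}$ for ordinary least squares and $\tau^2=\sigma^2\|(XX^\top)^{-1}\|_{\rm op}$ for its largest conditional variance.

## 3 A MINIMAX RULE FOR MISLABELLED COORDINATES

### 3.1 Relabellings and twin classes

In this section $q=p$, and $G\le S_p$ acts on both sides by its permutation matrices. For $\pi\in S_p$, define $A^\pi$ by $(A^\pi)_{\pi(v),\pi(w)}=A_{vw}$. Then $\mathcal E$ consists of the matrices fixed by $G$, and $r\ge1$ is the number of orbits on ordered pairs. For $2\le k\le p$, let $\Gamma_k$ be the set of permutations that move at most $k$ points, and define
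$$\mathcal U_k(\rho)=\{\Theta^\pi:\Theta\in\mathcal T(\rho),\ \pi\in\Gamma_k\}.$$
The case $k=p$ describes a completely unknown labelling.

Some swaps have no effect. Call $u$ and $v$ *twins* if $u=v$ or the transposition $(u\,v)$ fixes every matrix in $\mathcal E$. Conjugating transpositions shows that this is a $G$-invariant equivalence relation.

For any partition $\mathcal P$ of $[p]=\{1,\dots,p\}$, let $b(v)$ be the size of the block containing $v$, and set
$$\ell(v)=\begin{cases}\log\dfrac{ep}{\min\{b(v),k\}},&b(v)\le p/2,\\[2mm]0,&b(v)>p/2,\end{cases}\qquad\quad \kappa_k(\mathcal P)=\max_{|S|\le k}\sum_{v\in S}\ell(v).\tag{2}$$
We write $\kappa_k(G)$ when $\mathcal P$ is the partition into twin classes.

### 3.2 Selection among relabellings

Let $N_k$ be the number of distinct spaces $\mathcal E^\pi$ with $\pi\in\Gamma_k$. Put $\mathcal F_1=\mathbb R^{p\times p}$. List the distinct spaces $\mathcal E^\pi$, $\pi\in S_p$, as $\mathcal F_2,\mathcal F_3,\dots$, ordered by the least number of points that $\pi$ must move. With $P_j$ the orthogonal projector onto $\mathcal F_j$, define
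$$\mathrm{pen}_j=16\tau^2\big(\dim\mathcal F_j+\log(2j^2)\big),\qquad \hat\jmath\in\arg\min_j\big\{\|\widetilde\Theta-P_j\widetilde\Theta\|_F^2+\mathrm{pen}_j\big\},\qquad\widehat\Theta=P_{\hat\jmath}\widetilde\Theta.\tag{3}$$
This is penalized model selection in the sense of Birgé & Massart (2001).

**Proposition 1 (Counting bound).** *For $n\ge2p+2$, $2\le k\le p$, and $\rho\ge0$, the estimator in Equation 3 satisfies*
$$\sup_{\Theta\in\mathcal U_k(\rho)}\mathbb E\|\widehat\Theta-\Theta\|_F^2\lesssim\frac{\sigma^2(r+\log N_k)}n+\min\Big\{\rho^2,\frac{\sigma^2p^2}n\Big\}.$$
*Moreover, $\log N_k\le5\kappa_k(G)$.*

### 3.3 The minimax price of mislabelling

Both steps in Proposition 1 appear wasteful. The first ignores the angles between the candidate spaces. The second ignores every symmetry except swaps of twins. Our main result shows that no group allows a better rate.

**Theorem 2 (Minimax rate for every permutation group).** *Let $G\le S_p$ act in the same way on inputs and outputs. For $2\le k\le p$, $\rho\ge0$, and $n\ge2p+2$,*
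$$\mathfrak M_n(\mathcal U_k(\rho))\asymp\frac{\sigma^2\big(r+\kappa_k(G)\big)}{n}+\min\Big\{\rho^2,\frac{\sigma^2p^2}{n}\Big\}.\tag{4}$$
*The estimator in Equation 3 attains the upper bound. The lower bound holds for every $n\ge1$.*

Thus the calibrated rate in Equation 1 survives at all radii exactly when $\kappa_k(G)=O(r)$. Comparison with Proposition 1 also gives $r+\log N_k\asymp r+\kappa_k(G)$.

The lower bound moves selected coordinates to random positions and leaves a reference set untouched. It needs an equivariant matrix whose rows look different on that reference set. Twin classes with at least two points, and small orbits, supply block matrices with this property. The remaining case is a large orbit without distinct twins, on which the group can otherwise be arbitrary. We prove that such an orbit of size $N$ supports the rows of an equivariant matrix with zero diagonal and $\|A\|_F^2/\|A\|_{\rm op}^2\ge\sqrt N/4$. Only a polynomially small fraction of its rows can resemble a given row, so each relocated coordinate costs a logarithm. Appendix C gives the proof.

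## 4 ROTATED FRAMES BEYOND PERMUTATION ACTIONS

We now allow any compact group and any pair of orthogonal representations. To expose the role of the unbounded component, we introduce a signal bound $L\in(0,\infty]$. For $0<\varepsilon\le2$, let $\mathcal V(\rho,\varepsilon,L)$ consist of the matrices
$$O_1AO_2^\top+V,\qquad A\in\mathcal E,\quad\|A\|_F\le L,\quad\|V\|_F\le\rho,$$
where $O_1,O_2$ are orthogonal and $\|O_i-I\|_{\rm op}\le\varepsilon$. Let $m$ be the largest rank of a matrix in $\mathcal E$.

**Theorem 3 (Minimax rate under frame uncertainty).** *If $r\ge1$, $\max\{p,q\}\ge2$, $\rho\ge0$, and $n\ge2p+2$, then*
$$\mathfrak M_n(\mathcal V(\rho,\varepsilon,L))\asymp\min\Big\{L^2,\frac{\sigma^2r}n\Big\}+\min\Big\{\varepsilon^2L^2,\frac{\sigma^2m(p+q)}n\Big\}+\min\Big\{\rho^2,\frac{\sigma^2pq}n\Big\}.\tag{5}$$

A frame error therefore acts as an extra departure of radius $\varepsilon L$, until its cost reaches that of reduced rank regression. For the cylinder, $L=\infty$, this happens at every $\varepsilon>0$. The rate is then attained by least squares or its best rank $m$ approximation. If $\mathcal E$ contains a matrix of full rank, the rate is $\sigma^2pq/n$, even at $\rho=0$.

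## 5 EXAMPLES

### 5.1 How many labels may be wrong?

Table 1 evaluates Theorem 2 for several groups. For the last row, primitivity forces the twin classes to be singletons or all of $[p]$, and the latter means that $G$ is 2-transitive.

Table 1: The two complexity terms in Equation 4, for $p\ge4$.

| Group | $r$ | $\kappa_k(G)$ |
|---|---|---|
| Any 2-transitive group | $2$ | $0$ |
| All permutations within $t\ge2$ blocks of size $p/t\ge2$ | $t^2+t$ | $k\log(e\max\{t,p/k\})$ |
| Automorphisms of a perfect matching | $3$ | $k\log(ep/2)$ |
| Cyclic shifts | $p$ | $k\log(ep)$ |
| Any primitive group that is not 2-transitive | between $3$ and $p$ | $k\log(ep)$ |

Circular convolution keeps its calibrated rate at $\rho=0$ exactly when $k=O(p/\log p)$. In contrast, any rotational uncertainty of the kind in Section 4 raises its rate on the cylinder to $\sigma^2p^2/n$.

### 5.2 The need for a nonlinear rule

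For a fixed retention level, the projected shrinkage rule of Anonymous (2027) is linear in $Y$. Changing its projector or its retention level cannot recover Equation 4.

**Proposition 4 (One swap).** *Let $p\ge4$ be even, let $G$ be the automorphism group of a perfect matching, and let $n\ge2p+2$. Then $\mathfrak M_n(\mathcal U_2(0))\asymp\sigma^2\log p/n$. Every estimator that is linear in $Y$ for each $X$ has worst case risk at least $\binom{p/2}{2}\sigma^2/n$ on $\mathcal U_2(0)$.*

## 6 CONCLUSION

We have determined how far the calibrated minimax rate extends under two kinds of alignment error. For a permutation action shared by inputs and outputs, the additional cost is governed by the twin classes, and counting relabellings is optimal for every group. Under separately rotated frames and an unbounded signal, only the rank constraint remains useful at the level of rates. We have not determined the price of mislabelling for different input and output actions, or the rates attainable in polynomial time.

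## A EXTENDED RELATED WORK

**Hidden labels.** The closest lower bound is due to Gao et al. (2015), who obtain the complexity $t^2+p\log t$ for matrices with $t$ unknown blocks. This agrees with the second row of Table 1 at $k=p$. We borrow their device of fixing some labels and varying the others. Related problems include regression with permuted observations (Pananjady et al., 2017) and Toeplitz seriation (Berenfeld et al., 2024), with computational barriers studied by Even et al. (2025). These works treat specific structures. Theorem 2 covers each permutation group separately and allows partial knowledge of the labels.

**Symmetry discovery.** Christie & Aston (2024) select a symmetry in nonparametric regression. Soleymani et al. (2026) recover the known-symmetry sample complexity for an unknown subgroup of bounded index. Theorem 2 identifies when the known-symmetry rate is attainable among relabellings of a given group, with no index restriction.

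**Proof tools.** The upper bounds use standard arguments for model selection (Birgé & Massart, 2001) and reduced rank regression (Bunea et al., 2011). Lemma 5 is a variational Fano argument of the type developed by Zhang (2006). The use of pointwise products in Lemma 10 is inspired by the absolute bound of Delsarte et al. (1977). Local perturbations of orthonormal frames are a standard source of lower bounds in subspace estimation (Vu & Lei, 2013).

## B EXTENDED BACKGROUND

### B.1 Gaussian design

For $p\ge2$, $n-p\ge4$, and $u\ge1$, Proposition 10.4 of Halko et al. (2011) gives
$$\mathbb P\Big(\|X^\dagger\|_{\rm op}\ge\frac{e\sqrt n}{n-p+1}\,u\Big)\le u^{-(n-p+1)}.$$
Integrating this tail yields
$$\mathbb E\tau^2\le50\sigma^2/n\qquad\text{for }n\ge2p+2.\tag{6}$$
For $p=1$, Equation 6 follows from $\mathbb E\tau^2=\sigma^2/(n-2)$. Given $X$, the error $W=\widetilde\Theta-\Theta$ has independent $N(0,\sigma^2(XX^\top)^{-1})$ rows, so its covariance is at most $\tau^2I$.

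We also use that an $a\times b$ matrix with independent centered entries, either standard Gaussian or bounded by one, has expected squared operator norm at most $C(a+b)$ (Vershynin, 2018, Theorem 4.4.5).

### B.2 A Bayes risk inequality

**Lemma 5 (Collision bound).** *Let $Z,Z'$ be independent copies of a random matrix with finitely many values. Suppose that, for a fixed matrix $Z_0$ and numbers $H,D>0$,*
$$\mathbb Ee^{-\|Z-Z'\|_F^2/2}\le e^{-H},\qquad\mathbb E\|Z-Z_0\|_F^2\le D.$$
*If $0<t^2\le\sigma^2H/(2nD)$, every estimator has Bayes risk at least $t^2H/4$ under the prior $\Theta=tZ$.*

*Proof.* For fixed $M$, we have $\|M-Z\|_F^2+\|M-Z'\|_F^2\ge\|Z-Z'\|_F^2/2$. Hence $\mathbb Ee^{-\|M-Z\|_F^2}\le e^{-H/2}$.

Let $P$ be the joint law of $(Z,\widehat\Theta)$. Let $Q$ be the joint law when the data are instead generated from $tZ_0$, independently of $Z$. The sample laws under $\Theta$ and $\Theta'$ have KL divergence $n\|\Theta-\Theta'\|_F^2/(2\sigma^2)$. By data processing,
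$$\mathrm{KL}(P\|Q)\le nt^2D/(2\sigma^2)\le H/4.$$
Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to $f=-\|\widehat\Theta/t-Z\|_F^2$. It gives $\mathbb E_Pf\le H/4-H/2$, which is the claim. □

**Lemma 6 (Balls).** *A ball of radius $a\in[0,\infty]$ in a $d$-dimensional matrix subspace has minimax risk at least $\frac1{32}\min\{a^2,\sigma^2d/n\}$.*

*Proof.* Assume $a,d>0$. Let $Z$ have independent uniform signs as coordinates in an orthonormal basis, and let $Z_0=0$. Since $(1+e^{-2})/2\le e^{-1/2}$, Lemma 5 applies with $H=d/2$ and $D=d$. Take $t^2=\min\{a^2/d,\sigma^2/(4n)\}$. □

## C PROOFS FOR MISLABELLED COORDINATES

For a partition with weights as in Equation 2, list the points $v_1,\dots,v_p$ block by block, in nondecreasing order of block size. Let $p'$ be the number of points in blocks of size at most $p/2$, and put $k'=\min\{k,p'\}$. The weights are nonincreasing along this list, and
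$$\kappa_k(\mathcal P)=\sum_{i\le k'}\ell(v_i).\tag{7}$$

### C.1 Upper bound

**Lemma 7 (Number of relabellings).** *We have $\log N_k\le5\kappa_k(G)$.*

*Proof.* Use the twin partition and write $\kappa=\kappa_k(G)$. Give position $w$ the label $B$ if $w\in\pi(B)$, where $B$ is a twin class. Permutations within twin classes fix $\mathcal E$, so these labels determine $\mathcal E^\pi$. If $p'=0$, then $N_k=1$. Assume $p'\ge1$.

For $\pi\in\Gamma_k$, at most $k$ positions change label. At each such position, the old or the new label is a class of size at most $p/2$. Thus at most $\min\{k,2p'\}\le2k'$ positions change label.

Let $b_*=b(v_{k'})$. The classes smaller than $b_*$ lie inside $\{v_1,\dots,v_{k'}\}$. Their images can be chosen in at most $\prod_{|B|<b_*}(ep/|B|)^{|B|}\le e^\kappa$ ways.

It remains to specify the changed positions whose new label has size at least $b_*$, together with those labels. A set of at most $2k'$ positions is a union of two sets of size at most $k'$, so there are at most $(ep/k')^{2k'}$ choices. There are at most $(p/b_*)^{2k'}$ choices for the labels. Every weight in Equation 7 is at least $\log(ep/\min\{b_*,k'\})$, so each of these two factors is at most $e^{2\kappa}$. □

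*Proof of Proposition 1.* Condition on $X$, and fix $j$ and $A\in\mathcal F_j$. Let $Q_i$ be the squared norm of the projection of $W$ onto $\mathcal F_i+\mathbb RA$. The definition of $\hat\jmath$ gives
$$\|\widehat\Theta-\Theta\|_F^2\le\|A-\Theta\|_F^2+2\langle W,\widehat\Theta-A\rangle_F+\mathrm{pen}_j-\mathrm{pen}_{\hat\jmath}.$$
The inner product term is at most $4Q_{\hat\jmath}+\frac14\|\widehat\Theta-A\|_F^2$. Since $\|\widehat\Theta-A\|_F^2\le2\|\widehat\Theta-\Theta\|_F^2+2\|A-\Theta\|_F^2$, we obtain
$$\|\widehat\Theta-\Theta\|_F^2\le3\|A-\Theta\|_F^2+2\,\mathrm{pen}_j+2\max_i(4Q_i-\mathrm{pen}_i).\tag{8}$$
The Gaussian moment formula gives $\mathbb E[e^{Q_i/(4\tau^2)}\mid X]\le2^{(\dim\mathcal F_i+1)/2}\le e^{\dim\mathcal F_i}$. By Jensen's inequality,
$$\mathbb E\big[\max_i(4Q_i-\mathrm{pen}_i)\mid X\big]\le16\tau^2\log\sum_i\frac1{2i^2}\le0.$$
For $\Theta\in\mathcal U_k(\rho)$, we may choose $2\le j\le N_k+1$ and $A$ with $\|A-\Theta\|_F\le\rho$. We may also choose $j=1$ and $A=\Theta$. Taking expectations in Equation 8 and using Equation 6 proves the risk bound. Lemma 7 is the second assertion. □

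### C.2 Relocating coordinates

For a matrix $A$ and a reference set $R\subset[p]$, define the *signature* and the *energy* of a point $v\notin R$ by
$$a_v=\big(A_{vv},(A_{vw})_{w\in R}\big),\qquad \eta_v=\sum_{w\in[p]}(A_{vw}^2+A_{wv}^2).$$

**Lemma 8 (Relocation bound).** *Let $A\in\mathcal E$, and let $S,U,R\subset[p]$ be disjoint, with $|S|\le\min\{k/2,p/8\}$ and $|U|\ge p/4$. Suppose that $H,D>0$ satisfy*
$$\prod_{v\in S}\Big(\frac8p\sum_{w\in S\cup U}e^{-\|a_v-a_w\|^2/2}\Big)\le e^{-H},\qquad\sum_{v\in S}\eta_v+\frac{|S|}{|U|}\sum_{u\in U}\eta_u\le D.$$
*Then $\mathfrak M_n(\mathcal U_k(0))\ge\sigma^2H^2/(32nD)$.*

*Proof.* Draw targets $(u_v)_{v\in S}$ uniformly without replacement from $U$. Let $\pi$ exchange each $v\in S$ with $u_v$. Then $\pi\in\Gamma_k$, so every multiple of $Z=A^\pi$ lies in $\mathcal U_k(0)$.

Let $\pi'$ be an independent copy of $\pi$. Both are involutions that fix $R$ pointwise. Position $u_v$ therefore has signature $a_v$ in $A^\pi$ and signature $a_{\pi'(u_v)}$ in $A^{\pi'}$. These positions are distinct, so
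$$\|A^\pi-A^{\pi'}\|_F^2\ge\sum_{v\in S}\|a_v-a_{\pi'(u_v)}\|^2.$$
Condition on $\pi'$ and reveal the targets one at a time. Each is conditionally uniform on at least $p/8$ points of $U$, and $\pi'$ maps $U$ injectively into $S\cup U$. Successive conditional expectations give $\mathbb Ee^{-\|A^\pi-A^{\pi'}\|_F^2/2}\le e^{-H}$.

The matrices $A^\pi$ and $A$ agree outside the rows and columns of the moved points. On the union of these rows and columns they have equal norms. Hence $\|A^\pi-A\|_F^2\le4\sum_{v\in S}(\eta_v+\eta_{u_v})$, and the expectation is at most $4D$. Apply Lemma 5 with $Z_0=A$ and $t^2=\sigma^2H/(8nD)$. □

### C.3 Invariant partitions

**Lemma 9 (Partition bound).** *Let $p\ge2000$, and let $\mathcal P$ be a $G$-invariant partition with at most one singleton block. Then $\mathfrak M_n(\mathcal U_k(0))\gtrsim\sigma^2\kappa_k(\mathcal P)/n$.*

*Proof.* We may assume $k'\ge1$. Put $K=2000$, $h=\lceil k'/K\rceil$, and
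$$S=\{v_1,v_3,\dots,v_{2h-1}\},\qquad\Lambda=\sum_{v\in S}\ell(v).$$
Then $2h-1\le k'$ and $h\le\min\{k/2,2p/K\}$. The weight of $v_{2j+1}$ is at least every weight with index greater than $Kj$. Equation 7 thus gives $\Lambda\ge\kappa_k(\mathcal P)/K$.

Let $U$ be the union of the blocks listed after the block of $v_{2h-1}$, and let $R=[p]\setminus(S\cup U)$. The block of $v_{2h-1}$ has size at most $p/2$, so $|U|\ge p/2-2h\ge p/4$. A block $B$ that meets $S$ is disjoint from $U$ and has at least $(|B|-1)/2$ points in $R$.

For distinct $v,w$ in the same block, set $A_{vw}=4\sqrt{\ell(v)/(b(v)-1)}$. If $\{v\}$ is the singleton block, set $A_{vv}=4\sqrt{\ell(v)}$. Set all other entries to zero. The weights depend only on block size, so $A\in\mathcal E$. We have $\eta_v=32\ell(v)$, and no weight in $U$ exceeds a weight in $S$. We can therefore take $D=64\Lambda$.

Fix $v\in S$, and note that $\ell(v)\ge1$. If $w\in S\cup U$ lies in another block, then $\|a_v-a_w\|^2\ge8\ell(v)$. This follows from the reference points in the block of $v$, or from the diagonal entry when $\{v\}$ is the singleton. The number of points of $S\cup U$ in the block of $v$ is at most
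$$\min\{b(v),h\}\le\sqrt{h\min\{b(v),k\}}\le p\sqrt{2e/K}\;e^{-\ell(v)/2}.$$
Consequently,
$$\frac8p\sum_{w\in S\cup U}e^{-\|a_v-a_w\|^2/2}\le8\sqrt{2e/K}\,e^{-\ell(v)/2}+8e^{-4\ell(v)}\le e^{-\ell(v)/2}.$$
Lemma 8 applies with $H=\Lambda/2$ and gives the claim. □

### C.4 Orbits without twins

Call a point *twinless* if its twin class is a singleton. The twinless points form a union of orbits. The next lemma turns this qualitative property into a quantitative bound.

**Lemma 10 (A spread intertwiner).** *Let $O$ be an orbit of $N\ge4$ twinless points. There is a matrix $A_O\in\mathcal E$ with zero diagonal, unit rows on $O$, zero rows elsewhere, and $\|A_O\|_{\rm op}^2\le4\sqrt N$.*

*Proof.* The rows of an equivariant matrix have equal norms along an orbit. By rescaling, it suffices to find $M\in\mathcal E$ with zero diagonal and zero rows outside $O$ such that
$$\|M\|_{\rm op}\le1,\qquad\|M\|_F^2\ge\sqrt N/4.$$
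Recall that $\mathcal E$ is closed under products and transposes, and contains the orthogonal projector onto each invariant subspace. A symmetric equivariant map on a real irreducible subspace is scalar, because its eigenspaces are invariant.

*Step 1: an invariant subspace of intermediate dimension.* Suppose that $\mathbb R^O$ has an invariant subspace of dimension $d\in[\sqrt N/2,N/2]$, with projector $P$. Transitivity makes the diagonal of $P$ equal to $d/N$ on $O$. Then $M=P-(d/N)I_O$ works, since $\|M\|_F^2=d(1-d/N)\ge\sqrt N/4$. From now on, assume that no such subspace exists.

*Step 2: one dominant irreducible subspace.* Decompose $\mathbb R^O$ into orthogonal irreducible subspaces. If all had dimension at most $N/2$, each would have dimension below $\sqrt N/2$. Some partial sum would then have dimension in $[\sqrt N/2,\sqrt N]$, which is excluded because $\sqrt N\le N/2$. Thus one summand $V$ has $\dim V>N/2$. Its orthogonal complement $V'$ in $\mathbb R^O$ has dimension below $N/2$, and hence below $\sqrt N/2$.

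*Step 3: the complement is an algebra.* An invariant subspace of $\mathbb R^O$ with dimension below $\dim V$ projects onto a proper invariant subspace of $V$. This projection is zero, so the subspace lies in $V'$. Apply this observation to the constant functions on $O$. Apply it also to the span of the pointwise products of two elements of $V'$, which is invariant and has dimension at most $(\dim V')^2<N/4$.

It follows that $V'$ is a unital algebra of functions on $O$. It therefore consists of the functions that are constant on the blocks of a partition of $O$ into $\dim V'<N$ blocks. Two distinct points $u,v$ share a block, and their coordinate vectors satisfy $e_u-e_v\in V$.

*Step 4: using the absence of twins.* Let $P_V$ be the projector of $\mathbb R^p$ onto $V$. For $A\in\mathcal E$, consider
$$M_1=P_VA(I-P_V),\qquad M_2=P_V(A-A^\top)P_V.$$
Suppose that both vanish for every $A\in\mathcal E$. Applying this also to $A^\top$ shows that every $A$ preserves $V$ and its complement in $\mathbb R^p$, and is scalar on $V$. The transposition $(u\,v)$ is the reflection along $e_u-e_v\in V$, so it commutes with every $A$. This makes $u$ and $v$ twins, a contradiction.

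Hence some matrix $M$ of one of the two forms is nonzero. Its rows outside $O$ vanish. The matrix $MM^\top$ is a positive multiple of $P_V$, so after scaling $\|M\|_{\rm op}=1$ and $\|M\|_F^2=\dim V>N/2$.

Finally, $M_2$ has zero diagonal because it is skew symmetric. The matrix $M_1$ annihilates $V$. It also annihilates $V'$, whose image is a proper invariant subspace of $V$. Its columns in $O$ therefore vanish, and its diagonal is zero as well. □

**Lemma 11 (Large twinless orbits).** *Let $T$ be the union of the twinless orbits of size greater than $\sqrt p$. If $p$ exceeds a universal constant, then $\mathfrak M_n(\mathcal U_k(0))\gtrsim\sigma^2\min\{k,|T|\}\log p/n$.*

*Proof.* Assume $T\ne\emptyset$, and let $A_0=\sum_{O\subset T}A_O$. It has zero diagonal, unit rows on $T$, and zero rows elsewhere. The summands occupy disjoint rows, so
$$\|A_0\|_{\rm op}^2\le\sum_{O\subset T}4\sqrt{|O|}\le4p^{-1/4}\sum_{O\subset T}|O|\le4p^{3/4}.$$

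Choose $R$ uniformly among subsets of size $\lceil p/2\rceil$, and let $\alpha_v$ be row $v$ of $A_0$ restricted to $R$. Call $v\in T$ *good* if $v\notin R$, $\|\alpha_v\|^2\ge1/4$, and column $v$ of $A_0$ has squared norm at most $2$.

Since $\|A_0\|_F^2=|T|$, at least half of $T$ satisfies the column condition. Each point avoids $R$ with probability at least $1/3$. Given that $v\in T$ avoids $R$, the variable $\|\alpha_v\|^2\in[0,1]$ has mean at least $1/2$, because the diagonal is zero. It is then at least $1/4$ with probability at least $1/3$. We may thus fix $R$ with at least $|T|/18$ good points.

Let $S$ consist of $\lceil\min\{k,|T|\}/18\rceil$ good points, and put $U=[p]\setminus(R\cup S)$. For large $p$, these sets satisfy the size conditions of Lemma 8.

Fix $v\in S$. If $\|\alpha_v-\alpha_w\|\le\|\alpha_v\|/2$, then $\langle\alpha_v,\alpha_w\rangle\ge\|\alpha_v\|^2/2$. On the other hand,
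$$\sum_w\langle\alpha_v,\alpha_w\rangle^2\le4p^{3/4}\|\alpha_v\|^2.$$
There are therefore at most $64p^{3/4}$ such points $w$. Every other point has $\|\alpha_v-\alpha_w\|^2\ge1/16$. For $A=\sqrt{8\log p}\,A_0$ and large $p$, we obtain
$$\frac8p\sum_{w\in S\cup U}e^{-\|a_v-a_w\|^2/2}\le\frac8p\big(64p^{3/4}+p\cdot p^{-1/4}\big)\le p^{-1/8}.$$
We can take $H=|S|\log p/8$. Each point of $S$ has energy at most $24\log p$, and the energies in $U$ sum to at most $16p\log p$. Thus $D=88|S|\log p$ is admissible. Lemma 8 completes the proof. □

### C.5 Completion of the minimax bound

*Proof of Theorem 2.* Proposition 1 gives the upper bound. The class $\mathcal U_k(\rho)$ contains $\mathcal E$ and the Frobenius ball of radius $\rho$. Lemma 6 gives lower bounds of orders $\sigma^2r/n$ and $\min\{\rho^2,\sigma^2p^2/n\}$.

It remains to obtain $\sigma^2\kappa_k(G)/n$. If $p$ is below a universal constant, then $\kappa_k(G)\le p\log(ep)\lesssim1\le r$, and we are done. Assume that $p$ is large.

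Let $F$ be the set of points fixed by $G$. Every matrix supported on $F\times F$ is equivariant. Hence the points of $F$ are twinless and $r\ge|F|^2$. Form a partition $\mathcal P$ whose blocks are the twin classes of size at least two, the twinless orbits of size at least two, and $F$ if it is nonempty. This partition satisfies the hypotheses of Lemma 9.

We compare its weights with those of the twin partition. They agree on every twin class of size at least two. A twinless point has twin weight $\log(ep)$, and there are three cases.

- If its $\mathcal P$-block has size at most $\sqrt p$, its $\mathcal P$-weight is at least half its twin weight.
- If it lies in $F$ and $|F|>\sqrt p$, all such points together contribute at most $|F|\log(ep)\le|F|^2\le r$.
- Otherwise it lies in the set $T$ of Lemma 11.

Summing over any set of at most $k$ points gives
$$\kappa_k(G)\le2\kappa_k(\mathcal P)+r+\min\{k,|T|\}\log(ep).$$
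By Lemmas 9, 6, and 11, each term on the right is at most $Cn\,\mathfrak M_n(\mathcal U_k(0))/\sigma^2$. None of these lemmas restricts $n$. □

### C.6 Linear estimators

*Proof of Proposition 4.* Here $r=3$ and the twin classes are the matched pairs. Theorem 2 gives the minimax rate.

For each two matched pairs, swap a point of the first with a point of the second. This produces $d=\binom{p/2}2$ adjacency matrices of matchings, all of whose multiples lie in $\mathcal U_2(0)$. Each is the only one with an edge between its two pairs, so they are linearly independent. Let $E_1,\dots,E_d$ be an orthonormal basis of their span.

Let $\widehat\Theta=\mathsf L_X(Y)$ be linear with finite worst case risk. Its conditional bias must vanish almost surely along each of these $d$ lines. Thus $\mathsf L_X(E_jX)=E_j$ almost surely for every $j$. By Cauchy–Schwarz,
$$d^2=\Big(\mathbb E\sum_j\langle\mathsf L_X^*E_j,E_jX\rangle_F\Big)^2\le\mathbb E\|\mathsf L_X\|_{\rm HS}^2\cdot\mathbb E\sum_j\|E_jX\|_F^2=nd\,\mathbb E\|\mathsf L_X\|_{\rm HS}^2.$$
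The risk at $\Theta=0$ is $\sigma^2\mathbb E\|\mathsf L_X\|_{\rm HS}^2\ge\sigma^2d/n$. □

## D PROOFS FOR ROTATED FRAMES

*Upper bound in Theorem 3.* Write $\Theta=A'+V$ with $A'=O_1AO_2^\top$. Then $\|A'-A\|_F\le2\varepsilon L$ and $A'$ has rank at most $m$. By Equation 6, the estimators $\widetilde\Theta$, $0$, and the projection of $\widetilde\Theta$ onto $\mathcal E$ have respective risks at most
$$C\sigma^2pq/n,\qquad(L+\rho)^2,\qquad C\sigma^2r/n+(\rho+2\varepsilon L)^2.$$

Let $\widehat\Theta$ be a best approximation of $\widetilde\Theta$ with rank at most $m$. Since $\widehat\Theta-A'$ has rank at most $2m$,
$$\langle W,\widehat\Theta-A'\rangle_F\le\sqrt{2m}\,\|W\|_{\rm op}\|\widehat\Theta-A'\|_F.$$
The calculation leading to Equation 8, without penalties, gives $\|\widehat\Theta-\Theta\|_F^2\le3\rho^2+16m\|W\|_{\rm op}^2$. By Appendix B.1, this fourth estimator has risk at most $3\rho^2+C\sigma^2m(p+q)/n$.

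Use the first estimator if $\rho^2\ge\sigma^2pq/n$. Otherwise, use the second if $L^2\le\sigma^2r/n$. In the remaining case, use the third if $\varepsilon^2L^2\le\sigma^2m(p+q)/n$, and the fourth if not. □

*Lower bound in Theorem 3.* Lemma 6 supplies the first and third terms of Equation 5. For the second, suppose $q\ge p$. When $p>q$, the transposed construction rotates the inputs, and Lemma 5 applies unchanged.

The polar factor $J$ of an intertwiner of rank $m$ is a partial isometry in $\mathcal E$. Choose output coordinates so that its range is spanned by the first $m$ basis vectors. Let $K$ be a skew symmetric $q\times q$ matrix whose entries $K_{ij}$, for $i<j$, are independent uniform signs when $i\le m$ and zero otherwise. The number of signs is
$$d=m\big(q-(m+1)/2\big)\ge mq/4.$$
By Appendix B.1, the event $\|K\|_{\rm op}\le C_1\sqrt q$ has probability at least $0.9$ for a universal $C_1$. Condition on this event, and put
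$$\delta=\frac{\varepsilon}{8C_1\sqrt q},\qquad Z=\frac2\delta e^{\delta K}J,\qquad Z_0=\frac2\delta J.$$
The matrix $e^{\delta K}$ is orthogonal and $\|e^{\delta K}-I\|_{\rm op}\le\|\delta K\|_{\rm op}\le\varepsilon/8\le1/4$. Also $\|Z-Z_0\|_F^2\le4\|K\|_F^2=8d$.

Let $K'$ be an independent copy of $K$. Telescoping the powers in the exponential series gives
$$\|e^{\delta K}-e^{\delta K'}-\delta(K-K')\|_F\le(e^{1/4}-1)\,\delta\|K-K'\|_F.$$
The first $m$ columns of $K-K'$ carry at least half its squared norm, so $\|(K-K')J\|_F\ge\|K-K'\|_F/\sqrt2$. Hence $\|Z-Z'\|_F\ge0.8\|K-K'\|_F$. Each differing sign contributes $8$ to $\|K-K'\|_F^2$. Removing the conditioning costs a factor of at most $0.9^{-2}$, and therefore
$$\mathbb Ee^{-\|Z-Z'\|_F^2/2}\le\frac1{0.81}\Big(\frac{1+e^{-5/2}}2\Big)^d\le e^{-d/3}.$$

Take $t^2=\min\{\sigma^2/(48n),\,L^2\delta^2/(4m)\}$. Then $tZ\in\mathcal V(0,\varepsilon,L)$. Lemma 5, with $H=d/3$ and $D=8d$, bounds the minimax risk below by
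$$\frac{t^2d}{12}\gtrsim\min\Big\{\frac{\sigma^2mq}n,\ \varepsilon^2L^2\Big\}.$$
Since $q\ge(p+q)/2$, this is the second term of Equation 5. □

## E BOUNDARY CONDITIONS

**A shared action.** The optimality of counting in Theorem 2 uses the common action on inputs and outputs. Take instead a scalar invariant output, and let $G$ permute the inputs within $\sqrt p$ blocks of equal size. The logarithm of the number of relabelled models has order $p\log p$, while least squares has risk of order $\sigma^2p/n$. Counting is then loose by a logarithmic factor.

**Design and sample size.** The minimax lower bounds use the design only through $\mathbb E[xx^\top]=I_p$. Gaussian design and $n\ge2p+2$ are used for the upper bounds.

**Constants and computation.** The constants are universal and have not been optimized. The estimator in Equation 3 searches over relabellings, and we make no claim about its running time.
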